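# Direction Estimation at Capacity in MIMO Joint Communication and Sensing

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask how accurately a base station can estimate the direction of a target while using a channel code of almost maximal size. The setting is the fixed-parameter model of Yılmaz, Lampel, Joudeh and Caire, with a single-antenna user, an unambiguous sensor array, and a target sector containing at least two nulls of the user's beam, all simple and interior. The code may fall $b$ nats short of the largest code of length $N$ and given average error probability. We determine the asymptotics of the least mean square error (MSE) that can be guaranteed for every codeword.

With a known reflection gain, the capacity-MSE function indicates that an MSE of order $1/N$ is free. We show that the MSE has order $N^{-1/2}$ for large constant $b$, and that order $1/N$ sets in at a sharp threshold $b=\beta^\star\ln N$. With an unknown gain, bounded and bounded away from zero, the MSE is asymptotic to $AN^{-3/4}b^{-1/4}$ for $\ln N\ll b\ll N$. The gap between capacity and the capacity-MSE function then decays as $(A/\Delta)^4$. Both constants are given by finite-dimensional optimization problems.

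## I. Introduction

In joint communication and sensing (JCAS), one waveform carries a message to a user and illuminates a target. Yılmaz et al. [1] studied the MIMO case in which the target parameter is random but constant over the block. They characterized the largest rate $C(\Delta)$ compatible with an MSE of $\Delta/N$. Their formula maximizes the Gaussian mutual information over input covariances, subject to a constraint on the expected Cramér-Rao bound (ECRB).

A cellular operator is likely to work at the end of this curve where sensing costs no rate. In the direction-of-arrival (DoA) example of [1], that end is reached by beamforming to the user. Such a beam has nulls, and a target in a null returns no echo. The nulls have probability zero, but an MSE of order $1/N$ is sensitive to events of vanishing probability.

*Goal and setting:* We determine how well the DoA can be estimated when no rate is given up. We keep the per-codeword power constraint and the worst-codeword Bayesian MSE of [1], and we allow general array geometries. The reflection gain is either known, as in the example of [1], or an unknown nuisance parameter.

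*Rate loss vs. code loss:* A code can lose any $o(N)$ nats and still achieve capacity. We therefore measure the cost of sensing by the *back-off* $b$, the number of nats by which the code falls short of the best communication-only code of the same length and reliability.

*Overview and contribution:* Under the assumptions of Section II, which include a single-antenna user and at least two simple nulls, the least MSE behaves as follows.

| Back-off $b$ | Known gain | Unknown gain |
|---|---|---|
| large constant | $\Theta(N^{-1/2})$ | $\Theta(N^{-1/2})$ |
| $\beta\ln N$ | $N^{-\min\{1,\,1/2+\kappa\beta\}+o(1)}$ | $N^{-\min\{3/4,\,1/2+\kappa\beta\}+o(1)}$ |
| $\ln N\ll b\ll N$ | $\sim\Delta_{\rm c}N^{-1}$ | $\sim AN^{-3/4}b^{-1/4}$ |

Here $\Delta_{\rm c}$ is the ECRB of the user's beam, and $\kappa$ and $A$ are determined exactly. These are statements about the MSE itself, with converses over all codes and estimators. We do not assume that any Cramér-Rao bound is tight.

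*Related work:* The closest works are [1] and its predecessor for discrete channels by Seo [2]. Both are first-order results, which do not distinguish the rows above. The rate-sensing regions in [3]–[5] use a Bayesian or classical Cramér-Rao bound in place of the MSE. Hua et al. [5] observed that, for linear sensing models, this bound can be infinite at the rate-optimal covariance. Finite block-length JCAS is studied in [6] for i.i.d. states.

Several ingredients are classical. Separating local from gross errors, and bounding the latter by binary tests, goes back to [7], [8]. Garcia et al. [9] noted that precoders designed from the Cramér-Rao bound can leave directions unidentifiable. Reading an angle from the ratio of two beams is the monopulse principle, and the corresponding Fisher information for MIMO radar is analyzed in [10]. We also use a weighted van Trees inequality [11] and the third-order expansion for the Gaussian channel [12]–[14].

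*Notation:* Logarithms are natural, matrix norms are Frobenius norms, and a dot denotes differentiation in $\theta$. We write $\Phi$ for the standard normal distribution function and $\mathbf e_1$ for the row vector $(1,0,\dots,0)$. The positive constants $c,C$ do not depend on $N$ and may change from line to line.

## II. Problem Setting

### A. Signal model

An $M$-antenna transmitter sends $\mathbf X\in\mathbb C^{M\times N}$ with $\|\mathbf X\|^2\le NP$. The user and a $T$-antenna sensor observe, respectively,

$$
\mathbf h^{\mathsf H}\mathbf X+\mathbf N_{\rm c}
\qquad\text{and}\qquad
\lambda\,\mathbf v(\theta)\mathbf a(\theta)^{\mathsf H}\mathbf X+\mathbf N_{\rm s}.
$$

The noise entries are independent, with laws $\mathcal{CN}(0,\sigma_{\rm c}^2)$ and $\mathcal{CN}(0,\sigma_{\rm s}^2)$. The channel $\mathbf h\ne\mathbf 0$ is known. The user's beam and its pattern are

$$
\mathbf f=\mathbf h/\|\mathbf h\|,\qquad F(\theta)=\mathbf a(\theta)^{\mathsf H}\mathbf f .
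$$

The following assumptions hold throughout.

1. **Direction.** The angle $\theta$ has a $C^1$ density $p$ on a compact interval $\mathcal I$, positive in the interior.
2. **Arrays.** The steering vectors $\mathbf a,\mathbf v$ are smooth on $\mathcal I$, with $\mathbf a\ne\mathbf 0$ and $\|\mathbf v\|^2=T$. The sensor is unambiguous: $\mathbf v(\theta),\mathbf v(\theta')$ are linearly independent for $\theta\ne\theta'$, and so are $\mathbf v(\theta),\dot{\mathbf v}(\theta)$.
3. **Nulls.** The zeros of $F$ in $\mathcal I$ are interior points $\theta_1,\dots,\theta_m$, with $m\ge2$ and $\dot F(\theta_k)\ne0$.
4. **Gain.** A *known gain* means $\lambda=1$, and we set $\Lambda=\{1\}$. An *unknown gain* is independent of $\theta$ and has a positive $C^1$ density on a bounded open set $\Lambda^\circ\subset\mathbb C$, whose closure $\Lambda$ excludes $0$.

A subscript $k$ on $\mathbf a,\mathbf v,\dot{\mathbf v},\dot F$, or on $\nu$ below, denotes evaluation at $\theta_k$.

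*Remark 1.* Exact nulls are typical of line-of-sight users. For a centrally symmetric array, $F$ is then a real function times a phase, and every sign change is a null. A generic multipath channel has no exact nulls and is not covered.

### B. Codes, estimators and back-off

A scheme consists of $M_N$ codewords, a decoder, and an estimator $\hat\theta$ that knows the transmitted codeword. Its sensing risk is

$$
\xi_N=\max_{\text{codewords }\mathbf X}\ \mathbb E\big[(\hat\theta-\theta)^2\mid\mathbf X\big].
$$

Only the angle is scored, which is a case of the weighted MSE in [1, Remark 1].

**Definition 1.** Fix $\varepsilon\in(0,1)$. Let $M_N^\star$ be the largest size of a code with average error probability at most $\varepsilon$. The *MSE at back-off $b$*, denoted $\xi_N^\star(b)$, is the infimum of $\xi_N$ over schemes with average error probability at most $\varepsilon$ and $\ln M_N\ge\ln M_N^\star-b$.

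As in [1], $C(\Delta)$ is the largest rate achievable with vanishing error probability and $\limsup N\xi_N\le\Delta$.

## III. Main Results

### A. Preliminaries

Let $\rho_0=P\|\mathbf h\|^2/\sigma_{\rm c}^2$. The capacity, its derivative in $P$, and the dispersion are

$$
C_\infty=\ln(1+\rho_0),\qquad
\gamma=\frac{\|\mathbf h\|^2}{\sigma_{\rm c}^2+P\|\mathbf h\|^2},\qquad
V(\rho)=1-\frac1{(1+\rho)^2}.
$$

For a known gain, the Fisher information and the ECRB of the user's beam are

$$
J(\theta)=\frac{2P}{\sigma_{\rm s}^2}\|\dot{\mathbf v}F+\mathbf v\dot F\|^2,\qquad
\Delta_{\rm c}=\mathbb E[1/J(\theta)].
$$

Assumptions 2 and 3 give $J>0$ on all of $\mathcal I$, so $\Delta_{\rm c}<\infty$.

The next constant measures how well off-beam energy separates the nulls. For $\mathbf D\in\mathbb C^{M\times M}$ with $\mathbf f^{\mathsf H}\mathbf D=\mathbf 0$, define

$$
\mathcal L_k(\mathbf D)=\big\{\lambda\mathbf v_k\big(t\dot F_k\mathbf e_1+\mathbf a_k^{\mathsf H}\mathbf D\big):t\in\mathbb R,\ \lambda\in\Lambda\big\}.
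$$

This is the linearized set of echoes from targets near the $k$-th null. Put

$$
\delta(\mathbf D)=\min_{k\ne l}\operatorname{dist}\big(\mathcal L_k(\mathbf D),\mathcal L_l(\mathbf D)\big),\qquad
\delta_\star=\max_{\|\mathbf D\|\le1}\delta(\mathbf D),\qquad
\kappa=\frac{\delta_\star^2}{4\sigma_{\rm s}^2\gamma}.\tag{1}
$$

We show in Section IV-A that the maximum exists and is positive.

Finally, let $\nu(\theta)=\|\dot{\mathbf v}_\perp\|^2/T>0$, where $\dot{\mathbf v}_\perp$ is the component of $\dot{\mathbf v}$ orthogonal to $\mathbf v$. For $\mathbf S\succeq\mathbf 0$, define

$$
\Psi(\mathbf S)=\frac{\pi\sigma_{\rm s}^2\,\mathbb E|\lambda|^{-2}}{2\sqrt2\,T}
\sum_{k=1}^m\frac{p(\theta_k)}{(P\nu_k|\dot F_k|^2)^{3/4}\,(\mathbf a_k^{\mathsf H}\mathbf S\mathbf a_k)^{1/4}}\in(0,\infty].\tag{2}
$$

Let $\Psi_\star$ be its minimum subject to $\operatorname{tr}\mathbf S\le1$ and $\mathbf S\mathbf f=\mathbf 0$, and set $A=\gamma^{1/4}\Psi_\star$. This is a convex problem. Its value is finite because each $\mathbf a_k$ is nonzero and orthogonal to $\mathbf f$.

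### B. Results and insights

**Theorem 1 (known gain).** For every sufficiently large constant $b$, $\xi_N^\star(b)=\Theta(N^{-1/2})$. If $b_N\to\infty$ and $b_N=o(N)$, then

$$
\xi_N^\star(b_N)=\frac{\Delta_{\rm c}+o(1)}{N}+\frac{\exp\{-(\kappa+o(1))b_N\}}{\sqrt N}.\tag{3}
$$

Consequently, for every $\Delta>\Delta_{\rm c}$, the largest code with average error probability at most $\varepsilon$ and $N\xi_N\le\Delta$ satisfies

$$
\ln M_N=NC_\infty+\sqrt{NV(\rho_0)}\,\Phi^{-1}(\varepsilon)+\Big(\frac12-\beta^\star\Big)\ln N+o(\ln N),
\qquad \beta^\star=\frac1{2\kappa}.\tag{4}
$$

**Theorem 2 (unknown gain).**

1. For every sufficiently large constant $b$, $\xi_N^\star(b)=\Theta(N^{-1/2})$.
2. For every $\beta>0$, $\xi_N^\star(\beta\ln N)=N^{-\min\{3/4,\ 1/2+\kappa\beta\}+o(1)}$.
3. If $b_N/\ln N\to\infty$ and $b_N=o(N)$, then $\xi_N^\star(b_N)\sim AN^{-3/4}b_N^{-1/4}$.
4. As $\Delta\to\infty$, $C_\infty-C(\Delta)\sim(A/\Delta)^4$.

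The proofs are in Section IV. We first interpret the results.

*1) Ambiguity between nulls:* With probability of order $N^{-1/2}$, the target is so close to a null that its echo is comparable to the noise. The sensor can then tell that the target is near a null, but not near which one. Off-beam energy suppresses this error exponentially, and each unit of that energy costs $\gamma$ nats.

*2) Origin of the exponent $1/4$:* Suppose the gain is unknown and the target lies at distance $u$ from a null. The sensor array supplies Fisher information of order $Nu^2$. A second beam of energy $e$ serves as a gain reference and supplies information of order $e/u^2$. The total is smallest at $u\asymp(e/N)^{1/4}$, and such targets dominate the MSE.

*3) Dispersion:* With a known gain, the MSE $\Delta_{\rm c}/N$ is compatible with the optimal second-order rate. With an unknown gain, every code sequence attaining that rate has $N^{7/8}\xi_N\to\infty$.

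*4) Cramér-Rao bounds:* For a known gain and covariance $P\mathbf f\mathbf f^{\mathsf H}$, the Fisher information is positive everywhere and $\theta$ is almost surely identifiable. Yet the MSE exceeds the ECRB by a factor of order $\sqrt N$. The regularity conditions of [1, Lemma 2] must therefore exclude this case. The point $(C_\infty,\Delta_{\rm c})$ of [1] is nevertheless achievable, by (3).

For an unknown gain, the averaged Fisher information matrix of the user's beam is nonsingular. The outer bound based on the Bayesian Cramér-Rao bound thus reaches $C_\infty$ at a finite $\Delta$, whereas $C(\Delta)$ never does.

## IV. Proof of Theorems 1 and 2

### A. Back-off and off-beam energy

For $N\ge M$, every codeword factors as $\mathbf X=\mathbf W\mathbf U$, where $\mathbf U\in\mathbb C^{M\times N}$ has orthonormal rows and

$$
\mathbf W=\sqrt E\,\mathbf f\mathbf e_1+\mathbf D,\qquad
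\mathbf f^{\mathsf H}\mathbf D=\mathbf 0,\qquad E+\|\mathbf D\|^2\le NP.\tag{5}
$$

To see this, choose orthonormal rows whose span contains the rows of $\mathbf X$, with the first row along $\mathbf f^{\mathsf H}\mathbf X$. We call $NP-E$ the *deficit* of the codeword. The user sees only $\mathbf f^{\mathsf H}\mathbf X$, a scalar codeword of energy $E$.

**Lemma 1.** For the complex Gaussian channel with unit noise variance, codeword energy at most $N\rho$, and average error probability $\varepsilon$, the logarithm of the largest code size is

$$
N\ln(1+\rho)+\sqrt{NV(\rho)}\,\Phi^{-1}(\varepsilon)+\tfrac12\ln N+O(1).
$$

The remainder is uniform for $\rho$ in compact subsets of $(0,\infty)$. The expansion is attained by codes whose codewords all have energy $N\rho$.

For fixed $\rho$ this is known [13], [14]. The Appendix verifies the uniformity.

**Lemma 2.** Let $b_N\to\infty$ and $b_N=o(N)$. There are $e_N^\pm\sim b_N/\gamma$ such that, for large $N$:

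- Every code with back-off at most $b_N$ has a codeword of deficit at most $e_N^+$.
- For every $\mathbf W$ as in (5) with deficit $e_N^-$, some code with back-off at most $b_N$ has this factor $\mathbf W$ in every codeword.

For constant $b$, the first statement holds with constant $e^+$. The second holds with $e^-=0$ if $b$ is large enough.

*Proof.* By Lemma 1, lowering the scalar energy from $NP$ to $NP-e$, with $e=o(N)$, reduces the logarithm of the largest code size by $\gamma e(1+o(1))+O(1)$. This gives the first statement. For the second, take an equal-energy scalar code. For each of its codewords $\mathbf c$, send $\mathbf W\mathbf U$ with first row of $\mathbf U$ equal to $\mathbf c/\|\mathbf c\|$. ∎

Multiplying the echo by $\mathbf U^{\mathsf H}$ gives the sufficient statistic

$$
\mathbf Z=\boldsymbol\mu(\theta,\lambda)+\mathbf N,\qquad
\boldsymbol\mu=\lambda\mathbf v(\theta)\mathbf r(\theta),\qquad
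\mathbf r=\sqrt E\,F\mathbf e_1+\mathbf a^{\mathsf H}\mathbf D .
$$

Here $\mathbf N$ is $T\times M$ white noise, whose law does not depend on $N$. Separating first columns, we write $\mathbf r=(r_1,\mathbf r_\perp)$ and $\mathbf D=[\mathbf d_1,\mathbf Y]$.

Unless stated otherwise, limits are taken along any sequence of pairs $(N,e)$ with $e\to\infty$ and $e/N\to0$, and the deficit is at most $e$. Put

$$
u=\min_k|\theta-\theta_k|,\qquad s=(e/N)^{1/4}.
$$

We need three geometric facts. First, since the nulls are simple,

$$
\|\mathbf r(\theta)\|\ge c\sqrt N\,u-C\sqrt e.\tag{6}
$$

Second, Taylor's theorem gives, for $t=O(\sqrt e)$,

$$
\boldsymbol\mu(\theta_k+t/\sqrt E,\lambda)=\lambda\mathbf v_k\big(t\dot F_k\mathbf e_1+\mathbf a_k^{\mathsf H}\mathbf D\big)+O(e/\sqrt N),\tag{7}
$$

and the remainder is $o(\sqrt e)$. Third, for all $\theta,\theta'\in\mathcal I$ and all row vectors $\mathbf x,\mathbf x'$,

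$$
|\theta-\theta'|\,\|\mathbf x\|+\|\mathbf x-\mathbf x'\|\le C\|\mathbf v(\theta)\mathbf x-\mathbf v(\theta')\mathbf x'\|.\tag{8}
$$

To bound the first term in (8), project orthogonally to $\mathbf v(\theta')$. By Assumption 2 and compactness, the projection of $\mathbf v(\theta)$ has norm at least $c|\theta-\theta'|$. The second term is then bounded by the triangle inequality and the Lipschitz continuity of $\mathbf v$.

By (8), points $\boldsymbol\ell\in\mathcal L_k$ and $\boldsymbol\ell'\in\mathcal L_l$ with $k\ne l$ satisfy $\|\boldsymbol\ell\|+\|\boldsymbol\ell'\|\le C\|\boldsymbol\ell-\boldsymbol\ell'\|$. The distances in (1) are therefore attained at $t,t'=O(\|\mathbf D\|)$, and $\delta$ is continuous. It is also positively homogeneous.

Call $\mathbf D$ *covering* if $\mathbf a_k^{\mathsf H}\mathbf Y\ne\mathbf 0$ for every $k$. Covering matrices are dense, and the same inequality shows that $\delta>0$ on them. Hence $\delta_\star$ is attained and positive.

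### B. Achievability

Fix $\mathbf D_0$ with $\|\mathbf D_0\|\le1$ and $\mathbf f^{\mathsf H}\mathbf D_0=\mathbf 0$. Take $E=NP-e$ and $\mathbf D=\sqrt e\,\mathbf D_0$. Let $(\hat\theta,\hat\lambda)$ minimize $\|\mathbf Z-\boldsymbol\mu\|$ over $\mathcal I\times\Lambda$. Then

$$
\|\boldsymbol\mu(\hat\theta,\hat\lambda)-\boldsymbol\mu(\theta,\lambda)\|\le2\|\mathbf N\|.\tag{9}
$$

In the special case $e=0$, (6), (8) and (9) give

$$
\mathbb E(\hat\theta-\theta)^2\le C\int_{\mathcal I}\min\{1,(Nu^2)^{-1}\}\,d\theta=O(N^{-1/2}).\tag{10}
$$

Now let $e\to\infty$. Define the gross error event $\mathcal G=\{|\hat\theta-\theta|>\epsilon_0\}$, where $\epsilon_0>0$ is a small constant that may depend on $\mathbf D_0$.

*1) Gross errors:* Let $d(\theta,\lambda)$ be the distance from $\boldsymbol\mu(\theta,\lambda)$ to the set of $\boldsymbol\mu(\theta',\lambda')$ with $|\theta'-\theta|\ge\epsilon_0$. By (6) and (8),

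$$
d\ge(c\sqrt Nu-C\sqrt e)_+ .
$$

If two such points are within $O(\sqrt e)$ of each other, their angles therefore lie within $O(\sqrt{e/N})$ of two distinct nulls. Applying (7) gives $d\ge(\delta(\mathbf D_0)-o(1))\sqrt e$ uniformly.

For $\tau\in(0,1)$, (9) and the Chernoff bound yield

$$
\mathbb P[\mathcal G\mid\theta,\lambda]\le\tau^{-TM}\exp\{-(1-\tau)d^2/(4\sigma_{\rm s}^2)\}.
$$

Write $d^2=\tau d^2+(1-\tau)d^2$. Use the first bound on $d$ in the first summand and the second bound in the other. The factor from the first summand integrates over $\theta$ to $O(\sqrt{e/N})$. Since $\tau$ is arbitrary,

$$
\mathbb P[\mathcal G]\le N^{-1/2}\exp\Big\{-\Big(\frac{\delta(\mathbf D_0)^2}{4\sigma_{\rm s}^2}-o(1)\Big)e\Big\}.\tag{11}
$$

Gross errors contribute at most $|\mathcal I|^2\,\mathbb P[\mathcal G]$ to the MSE.

*2) Local errors, known gain:* The derivative of $\mathbf vF$ never vanishes. For small $\epsilon_0$ and $|\theta'-\theta|\le\epsilon_0$, we thus have

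$$
\|\boldsymbol\mu(\theta')-\boldsymbol\mu(\theta)\|\ge(c\sqrt N-C\sqrt e)\,|\theta'-\theta|.
$$

Hence $N(\hat\theta-\theta)^2\le C\|\mathbf N\|^2$ on $\mathcal G^c$.

Fix the noise and an interior $\theta$ that is not a null. Then $d\to\infty$, so $\mathcal G$ eventually fails. Moreover,

$$
\boldsymbol\mu(\theta+\alpha/\sqrt N)-\boldsymbol\mu(\theta)\to\alpha\sqrt P\,(\dot{\mathbf v}F+\mathbf v\dot F)
$$

locally uniformly in $\alpha\in\mathbb R$. The bounded minimizers $\sqrt N(\hat\theta-\theta)$ therefore converge to the solution of the limiting linear least-squares problem. Over the noise, this solution has mean zero and variance $1/J(\theta)$. Dominated convergence gives

$$
N\,\mathbb E[(\hat\theta-\theta)^2;\mathcal G^c]\to\Delta_{\rm c}.\tag{12}
$$

*3) Local errors, unknown gain:* Let $\mathbf D_0$ be covering. We claim that, on $\mathcal G^c$,

$$
|\hat\theta-\theta|\le\frac{C\|\mathbf N\|}{\sqrt N\,(u+s)}.\tag{13}
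$$

For $u\ge s$, this follows from (6), (8) and (9), because $\sqrt e=\sqrt Ns^2=o(\sqrt Nu)$.

For $|\theta-\theta_k|<s$, choose $j\ge2$ such that the $j$-th entry of $\mathbf a_k^{\mathsf H}\mathbf D_0$ is nonzero. If $\epsilon_0$ is small, then $|r_j|\ge c\sqrt e$ within $2\epsilon_0$ of $\theta_k$. On that interval, the ratio $q=r_1/r_j$ equals $\sqrt{E/e}$ times a fixed smooth function with a simple zero at $\theta_k$, plus a fixed smooth function. After reducing $\epsilon_0$ if necessary,

$$
|q(\theta)|\le C/s,\qquad |q(\hat\theta)-q(\theta)|\ge cs^{-2}|\hat\theta-\theta|.
$$

Now use the identity

$$
\hat\lambda r_j(\hat\theta)\big[q(\hat\theta)-q(\theta)\big]
=\big[\hat\lambda r_1(\hat\theta)-\lambda r_1(\theta)\big]-q(\theta)\big[\hat\lambda r_j(\hat\theta)-\lambda r_j(\theta)\big].
$$

By (8) and (9), both brackets on the right have modulus at most $C\|\mathbf N\|$. The left side has modulus at least $c\sqrt N|\hat\theta-\theta|$. This proves (13), and integration gives

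$$
\mathbb E[(\hat\theta-\theta)^2;\mathcal G^c]=O\big(1/(Ns)\big)=O(N^{-3/4}e^{-1/4}).\tag{14}
$$

*4) The exact constant:* Take $\mathbf D_0=[\mathbf 0,\mathbf Y_0]$, where $\mathbf S=\mathbf Y_0\mathbf Y_0^{\mathsf H}$ attains $\Psi_\star$. This matrix is covering because $\Psi(\mathbf S)<\infty$.

Fix the noise, $\lambda\in\Lambda^\circ$ and $t\ne0$, and let $\theta=\theta_k+st$. Again $\mathcal G$ eventually fails. Introduce local coordinates $(\alpha,\zeta)\in\mathbb R\times\mathbb C$ by

$$
\theta'=\theta+\frac{\alpha}{\sqrt Ns},\qquad \zeta=\lambda'r_1(\theta')-\lambda r_1(\theta).
$$

The coordinates of the estimate are bounded, by (13), (8) and (9). For bounded $(\alpha,\zeta)$, we have $\theta'-\theta=O(s/\sqrt e)=o(s)$ and $r_1(\theta')\sim\sqrt{NP}\,\dot F_kst$, whose modulus diverges. Thus $\lambda'\to\lambda$, and these points eventually belong to $\mathcal I\times\Lambda$.

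In these coordinates,

$$
\boldsymbol\mu(\theta',\lambda')=(\lambda r_1(\theta)+\zeta)\,\mathbf v(\theta')\,\Big(1,\ \frac{\mathbf r_\perp(\theta')}{r_1(\theta')}\Big).
$$

Between $\theta$ and $\theta'$, the ratio $\mathbf r_\perp/r_1$ is $O(s)$, and its derivative tends to $-\mathbf a_k^{\mathsf H}\mathbf Y_0/(\sqrt P\dot F_kt^2)$. Therefore, locally uniformly in $(\alpha,\zeta)$,

$$
\boldsymbol\mu(\theta',\lambda')-\boldsymbol\mu(\theta,\lambda)\to
\Big[\,\zeta\mathbf v_k+\alpha\lambda\sqrt P\dot F_kt\,\dot{\mathbf v}_k,\ \ -\frac{\alpha\lambda}{t}\,\mathbf v_k\mathbf a_k^{\mathsf H}\mathbf Y_0\Big].
$$

This limit is injective and real-linear, so $\sqrt Ns(\hat\theta-\theta)$ converges to the corresponding least-squares estimate of $\alpha$. Eliminating $\zeta$ removes the component of $\dot{\mathbf v}_k$ along $\mathbf v_k$. The limiting estimate thus has mean zero and variance $1/j_k(t,\lambda)$, where

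$$
j_k(t,\lambda)=\frac{2T|\lambda|^2}{\sigma_{\rm s}^2}\Big(P\nu_k|\dot F_k|^2t^2+\frac{\mathbf a_k^{\mathsf H}\mathbf S\mathbf a_k}{t^2}\Big).\tag{15}
$$

Since $\int_{\mathbb R}(xt^2+yt^{-2})^{-1}dt=\frac{\pi}{\sqrt2}x^{-3/4}y^{-1/4}$, we have, for any $\mathbf S\succeq\mathbf 0$,

$$
\sum_kp(\theta_k)\,\mathbb E_\lambda\int_{\mathbb R}\frac{dt}{j_k(t,\lambda)}=\Psi(\mathbf S).\tag{16}
$$

Partition $\mathcal I$ according to the nearest null and substitute $d\theta=s\,dt$. By (13), $Ns^2(\hat\theta-\theta)^2\le C\|\mathbf N\|^2/(1+|t|)^2$ on $\mathcal G^c$. Dominated convergence now gives

$$
Ns\,\mathbb E[(\hat\theta-\theta)^2;\mathcal G^c]\to\Psi_\star.\tag{17}
$$

### C. Converse

Consider any sequence of codewords of deficit at most $e$, so that $\|\mathbf D\|^2\le e$. Let $\xi$ be the MSE of any estimator.

*1) Gross errors:* By (1), there are $k\ne l$ and points of $\mathcal L_k(\mathbf D)$ and $\mathcal L_l(\mathbf D)$ at distance at most $\delta_\star\sqrt e$. Their parameters $(t,\lambda)$ and $(t',\lambda')$ satisfy $t,t'=O(\sqrt e)$.

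Fix $\tau>0$. Let $\mathcal B$ be the set of parameters with angle in $\theta_k+E^{-1/2}[t,t+1]$ and gain within $\tau$ of $\lambda$. Define $\mathcal B'$ likewise from $(l,t',\lambda')$. Each set has prior probability at least $c_\tau N^{-1/2}$, because $p$ is positive at the nulls and $\Lambda$ is the compact support of the gain. By (7), every mean from $\mathcal B$ is within

$$
d=(\delta_\star+C\tau+o(1))\sqrt e+C
$$

of every mean from $\mathcal B'$.

For any such pair, the two error probabilities of a binary test sum to at least $2\Phi(-d/(\sqrt2\sigma_{\rm s}))$. The two angles are a constant distance apart, so the two conditional MSEs sum to at least a constant times this quantity. Averaging over $\mathcal B\times\mathcal B'$ gives

$$
\xi\ge c_\tau N^{-1/2}\,\Phi\big(-d/(\sqrt2\sigma_{\rm s})\big).\tag{18}
$$

The argument also applies to constant $e\ge1$, where it gives $\xi\ge cN^{-1/2}$. For $e\to\infty$, letting $\tau\downarrow0$ yields

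$$
\xi\ge N^{-1/2}\exp\Big\{-\Big(\frac{\delta_\star^2}{4\sigma_{\rm s}^2}+o(1)\Big)e\Big\}.\tag{19}
$$

*2) Local errors, known gain:* We use the following van Trees inequality [11]. Let $\pi_0$ be the prior density of the real parameter vector. Let $\mathbf g$ be a $C^1$ vector field, compactly supported in an open set where $\pi_0$ is positive and $C^1$, with angle component $g$. Then

$$
\xi\ge\frac{(\mathbb Eg)^2}{\frac{2}{\sigma_{\rm s}^2}\mathbb E\|\partial_{\mathbf g}\boldsymbol\mu\|^2+\mathbb E\big[(\operatorname{div}(\pi_0\mathbf g)/\pi_0)^2\big]}.\tag{20}
$$

Indeed, if $L$ is the likelihood, integration by parts gives $\iint(\hat\theta-\theta)\operatorname{div}(\pi_0L\mathbf g)=\mathbb Eg$, and (20) follows from Cauchy-Schwarz.

For a known gain, $2\|\dot{\boldsymbol\mu}\|^2/\sigma_{\rm s}^2=N(J+o(1))$ uniformly. Take $g=\chi/J$, with a smooth cutoff $0\le\chi\le1$ supported in the interior of $\mathcal I$. Since $\chi^2\le\chi$, (20) gives $\liminf N\xi\ge\mathbb E[\chi/J]$. Letting $\chi\uparrow1$,

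$$
\liminf N\xi\ge\Delta_{\rm c}.\tag{21}
$$

*3) Local errors, unknown gain:* By passing to subsequences, we may assume that $\mathbf Y\mathbf Y^{\mathsf H}/e\to\mathbf S$. Then $\operatorname{tr}\mathbf S\le1$ and $\mathbf S\mathbf f=\mathbf 0$. Define $j_k$ by (15) with this $\mathbf S$.

Let $0\le\chi\le1$ be a nonzero smooth cutoff with compact support in $(\mathbb R\setminus\{0\})\times\Lambda^\circ$. At $\theta=\theta_k+st$, take

$$
g=\frac{\chi(t,\lambda)}{j_k(t,\lambda)},\qquad
\mathbf g=g\cdot\Big(1,\ -\lambda\Big[\frac{\dot r_1}{r_1}+\frac{\mathbf v^{\mathsf H}\dot{\mathbf v}}{T}\Big]\Big)\in\mathbb R\times\mathbb C .
$$

For large $N$, the supports belonging to different nulls are disjoint. This field moves the angle while adjusting the gain to cancel the change in the amplitude of the main echo.

On the support, $\|\mathbf d_1\|\le\sqrt Ns^2$ implies

$$
r_1\sim\sqrt{NP}\,\dot F_kst,\qquad \dot r_1/r_1\sim1/(st),\qquad \|\mathbf r_\perp\|+\|\dot{\mathbf r}_\perp\|=O(\sqrt e).
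$$

Direct differentiation gives $\partial_{\mathbf g}\boldsymbol\mu=g\lambda[\dot{\mathbf v}_\perp\mathbf r+\mathbf v(\dot{\mathbf r}-\mathbf r\dot r_1/r_1)]$. The two summands are orthogonal, and $e/s^2=Ns^2$. Hence, uniformly on the support,

$$
\frac{2\|\partial_{\mathbf g}\boldsymbol\mu\|^2}{\sigma_{\rm s}^2}
=\frac{2T|\lambda|^2g^2}{\sigma_{\rm s}^2}\Big[\nu\|\mathbf r\|^2+\Big\|\dot{\mathbf r}_\perp-\mathbf r_\perp\frac{\dot r_1}{r_1}\Big\|^2\Big]
=Ns^2g^2\,(j_k+o(1)).
$$

Put $K_\chi=\sum_kp(\theta_k)\,\mathbb E_\lambda\int\chi/j_k\,dt$. In (20), the numerator is $s^2(K_\chi^2+o(1))$. The first term of the denominator is at most $Ns^3(K_\chi+o(1))$.

For the second term, $\operatorname{div}(\pi_0\mathbf g)/\pi_0$ is $O(1/s)$ on a set of probability $O(s)$ and zero elsewhere. This term is therefore $O(1/s)$, which is negligible against $Ns^3=e/s$. Thus $\liminf Ns\,\xi\ge K_\chi$. Letting $\chi\uparrow1$ and using (16),

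$$
\liminf Ns\,\xi\ge\Psi(\mathbf S)\ge\Psi_\star.\tag{22}
$$

### D. Completing the proofs

By Lemma 2, the bounds above apply to $\xi_N^\star(b_N)$ with $e\sim b_N/\gamma$. The statements for constant $b$ follow from (10) and (18).

For Theorem 1, the upper bound in (3) follows from (11) and (12), with $\mathbf D_0$ attaining $\delta_\star$. For the lower bound, average (21) and (19) with weights $1-1/b_N$ and $1/b_N$. Taking $b_N=\beta\ln N$ in (3), we get $N\xi_N^\star\to\Delta_{\rm c}$ for $\beta>\beta^\star$ and $N\xi_N^\star\to\infty$ for $0<\beta<\beta^\star$. With Lemma 1, this proves (4).

Part 2 of Theorem 2 follows from (19), (22), (11) and (14), using covering matrices with $\delta(\mathbf D_0)$ arbitrarily close to $\delta_\star$. Part 3 follows from (17) and (22), since (11) is smaller than every power of $N$ when $e/\ln N\to\infty$.

For part 4, recall that (11), (17) and (22) hold along every sequence with $\ln N\ll e\ll N$. A diagonal argument then shows the following. For each $\tau>0$, every sufficiently small fixed $\eta>0$, and all large $N$:

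- The construction with deficit $\eta N$ has $N\xi\le(1+\tau)\Psi_\star\eta^{-1/4}$.
- Every codeword of deficit at most $\eta N$ has $N\xi\ge(1-\tau)\Psi_\star\eta^{-1/4}$.

The construction achieves the rate $R_\eta=\ln(1+(P-\eta)\|\mathbf h\|^2/\sigma_{\rm c}^2)$. Any reliable code of larger rate eventually contains a codeword of deficit at most $\eta N$. Since $C_\infty-R_\eta\sim\gamma\eta$, we obtain $C_\infty-C(\Delta)\sim\gamma(\Psi_\star/\Delta)^4=(A/\Delta)^4$. ∎

## V. Case Study: Uniform Linear Arrays

Take half-wavelength arrays and a line-of-sight user at angle $\phi$, as in [1]:

$$
\mathbf a(\theta)=\big(\exp(\mathrm i\pi j\sin\theta)\big)_{j=0}^{M-1},\qquad
\mathbf v(\theta)=\big(\exp(\mathrm i\pi j\sin\theta)\big)_{j=0}^{T-1},\qquad
\mathbf h=\mathbf a(\phi).
$$

Assumption 2 holds if $T\ge2$ and $\mathcal I\subset(-\pi/2,\pi/2)$. The nulls satisfy $\sin\theta_k=\sin\phi+2n_k/M$, where $n_k$ is an integer not divisible by $M$. The vectors $\mathbf a_k/\sqrt M$ are orthonormal, and

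$$
\nu_k=\frac{\pi^2(T^2-1)\cos^2\theta_k}{12},\qquad
|\dot F_k|^2=\frac{\pi^2M\cos^2\theta_k}{4\sin^2(\pi n_k/M)}.
$$

*Ambiguity threshold:* Suppose $M$ divides $T$, so that the $\mathbf v_k$ are orthogonal. With $\lambda_0=\min_{\lambda\in\Lambda}|\lambda|$,

$$
\operatorname{dist}(\mathcal L_k,\mathcal L_l)^2\le\lambda_0^2T\big(\|\mathbf a_k^{\mathsf H}\mathbf D\|^2+\|\mathbf a_l^{\mathsf H}\mathbf D\|^2\big),
$$

with equality when $\mathbf d_1=\mathbf 0$. Averaging over pairs and using Bessel's inequality gives $\delta_\star^2\le2\lambda_0^2TM/m$. Equality holds when the only nonzero column of $\mathbf D$ is the second, equal to $\sum_k\mathbf a_k/\sqrt{mM}$. Hence

$$
\kappa=\frac{\lambda_0^2\,T(\sigma_{\rm c}^2+MP)}{2m\,\sigma_{\rm s}^2}.
$$

For example, take the values used in [1]: $M=T=16$, $\phi=0$, a known gain, and communication and sensing SNRs of $15$ dB and $-25$ dB. Restrict the target to the sector $|\theta|\le60^\circ$, which contains $m=12$ nulls. Then $\beta^\star\approx14.8$. On the flat part of the capacity-MSE curve, sensing changes the third-order coding term from $0.5\ln N$ to about $-14.3\ln N$.

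*Approach to capacity with an unknown gain:* For any $T\ge2$, put $c_k=p(\theta_k)(\nu_k|\dot F_k|^2)^{-3/4}$. The numbers $\mathbf a_k^{\mathsf H}\mathbf S\mathbf a_k/M$ range over all nonnegative vectors with sum at most one. By Hölder's inequality, (2) is minimized when they are proportional to $c_k^{4/5}$ and sum to one. This gives

$$
A=\frac{\pi\sigma_{\rm s}^2\,\mathbb E|\lambda|^{-2}}{2\sqrt2\,TP^{3/4}(\sigma_{\rm c}^2+MP)^{1/4}}\Big(\sum_{k=1}^mc_k^{4/5}\Big)^{5/4}.
$$

In both regimes, the energy taken from the user is best aimed at the nulls. An equal split is optimal for the ambiguity exponent when $M$ divides $T$, whatever the prior density on $\mathcal I$. Once the ambiguity is resolved, the optimal split follows the weights $c_k^{4/5}$.

## VI. Conclusion

For a single-antenna user whose beam has several simple nulls in the target sector, those nulls govern the cost of direction estimation at capacity. With a known gain, the MSE given by the capacity-MSE function costs a sharply determined multiple of $\ln N$ nats. With an unknown gain, no capacity-achieving code has an MSE of order $1/N$, and halving the MSE asymptotically takes sixteen times the back-off in the range $\ln N\ll b\ll N$.

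Our assumptions exclude gains that can approach zero, such as Rayleigh gains, and sectors that reach endfire. User channels of higher rank remain open, as do planar arrays, whose nulls form curves.

## Appendix: Proof of Lemma 1

Consider equal-energy codes first. Let $\varphi$ be the angle in $\mathbb R^{2N}$ between the codeword and the output. Let $\Omega(\varphi)$ be the fraction of the sphere within angle $\varphi$ of a point, and put $U=-\ln\Omega(\varphi)$.

Shannon's cone-packing bound [12] states that a code of size $K$ has average error probability at least $\mathbb P[U<\ln K]$. Random coding on the sphere gives a code with error probability at most

$$
\mathbb E\min\{1,K\exp(-U)\}=\mathbb P[U\le\ln K+G],
$$

where $G$ is an independent standard exponential variable. Since $\Phi$ is Lipschitz, it suffices to prove that, uniformly in $x$ and $\rho$,

$$
\mathbb P[U\le x]=\Phi\Big(\frac{x-N\ln(1+\rho)-\frac12\ln N}{\sqrt{NV(\rho)}}\Big)+O(N^{-1/2}).\tag{23}
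$$

We have $\cot\varphi=(\sqrt{2N\rho}+Z)/B$, with $Z$ standard normal and $B^2$ an independent chi-square variable with $2N-1$ degrees of freedom. By the Berry-Esseen theorem for $B^2$, the law of $B-\sqrt{2N}$ is within Kolmogorov distance $O(N^{-1/2})$ of $\mathcal N(0,1/2)$. This estimate does not involve $\rho$. Conditioning on $Z$ gives, uniformly for $y>0$,

$$
\mathbb P[\cot\varphi\le y]=\Phi\Big(\frac{\sqrt{2N}(y-\sqrt\rho)}{\sqrt{1+y^2/2}}\Big)+O(N^{-1/2}).\tag{24}
$$

In particular, $\cot\varphi$ stays in a small fixed neighborhood of $\sqrt\rho$ except with probability $O(N^{-1/2})$. There $\Omega(\varphi)=\Theta(N^{-1/2}\sin^{2N}\varphi)$, so

$$
U=N\ln(1+\cot^2\varphi)+\tfrac12\ln N+O(1).
$$

Put $w=\ln(1+y^2)-\ln(1+\rho)$. The argument of $\Phi$ in (24) equals $\sqrt{N/V(\rho)}\,(w+O(w^2))$. Dropping the quadratic term changes $\Phi$ by at most $C\sqrt Nw^2\exp(-cNw^2)=O(N^{-1/2})$. This proves (23), with constants uniform on compact sets of $\rho$.

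Finally, one extra symbol turns a code of energy at most $N\rho$ into an equal-energy code. This changes the expansion by $O(1)$. ∎
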